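# Path Following Control of a Flexible Sweep Towed by Two Underactuated USVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unmanned surface vessels (USVs) often sail in formation in order to tow a boom or sweep between them. This paper puts the towed gear itself on the path. The sweep is modeled as an inextensible curve of length $L$ with quadratic cross-flow drag, and without inertia, bending stiffness or skin friction. We prove that every motion in which it stays uniformly taut, convex and smooth is locally exponentially stable, however the vessels maneuver. Under steady straight towing, every U-shape compatible with the boundary conditions converges to a catenary.

We then make the midpoint of the sweep converge exponentially to a curved path in an unknown constant current, without measuring its shape. The vessels are underactuated, have known models, measure the tow forces, and tow from sufficiently far ahead of their pivot points. The result is local, but a long enough straight run-in admits any compatible U-shape. The path curvature relative to the water must be below $2/L$, and this constant is sharp in the limit of shallow sweeps.

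## I. INTRODUCTION

Some marine tasks need two hulls. Oil booms, mine sweeps and pair trawls are held open by two vessels, and the useful work is done by the flexible gear between them. We call such gear a *sweep*. An operator needs to know that the sweep stays open and taut, and that its middle passes over the intended track.

Eek, Pettersen, Ruud and Krogstad [1] steer two underactuated USVs abreast along a curved path by combining line-of-sight guidance with null-space-based control. They analyze the stability of the barycenter task, and [2] extends the method to fleets of underwater vehicles. The formation and avoidance tasks of [1] come from work on boom towing [3]; see also [4]. However, the models in [1], [2] contain no sweep. Corollary 1 below shows that, in any cross current, perfect barycenter path following on a straight line leaves the midpoint of the sweep off the path.

The gear is included in [5], which derives a rope model, tests it in the field and proposes a shape controller. The recent paper [6] simulates a boom as a chain of links. It proves convergence of surge and heading to constant references, assuming that the boom tension is bounded. Flatness has been used to plan motions of towed cables and of hoses modeled by finitely many links [7], [8]. For continuous strings, [9] describes equilibria under linear drag, and [10] proves exponential relaxation of an overdamped hanging string. To our knowledge, no stability or path following theorem is available for a continuous sweep between two maneuvering vessels.

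This paper proves such theorems for the cross-flow drag model of Section II. Theorem 1 shows that every uniformly taut, convex and smooth motion is locally exponentially stable. It needs neither slow maneuvers nor high tension. Theorem 2 gives convergence from all compatible U-shapes under straight towing. Theorem 3 gives exponential path following of the midpoint for the coupled system, with bounded sway. It assumes the vessel and sensor conditions of Section II, small initial tow point errors, and either a small shape error or a straight run-in. Theorem 4 shows that its curvature limit $2/L$ is sharp for shallow sweeps.

The sweep moves by a power of its curvature, as in [11]. Convergence of related flows to translating solutions is known under local boundary conditions [12]. The difficulty here is that the tension is a nonlocal unknown, so two sweeps do not obey the usual comparison principle. Our main observation is that a change of tension is only a change of clock. The time lag between nearby sweeps solves a diffusion equation, and the fixed length forces its boundary values to equal an average of its interior values. This is the boundary condition of a diffusion that jumps back from the boundary, whose exponential mixing is known for time-independent coefficients [13]. For the vessels we use the hand position idea of [14].

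Section II presents the model, Section III the objectives and Section IV the control system. Section V contains the analysis, Section VI an example and Section VII the conclusion. The longer proofs are in the appendices.

## II. MODEL

We write $\mathbf t(\alpha)=[\cos\alpha,\sin\alpha]^T$ and $\mathbf n(\alpha)=[-\sin\alpha,\cos\alpha]^T$.

### A. The Vessel Model

**Assumption 1.** The current $\mathbf V_c\in\mathbb R^2$ is constant, uniform and unknown, with $|\mathbf V_c|\le V_{\max}$.

We use the maneuvering model of [1], written in relative velocities as in [15], and omit the vessel index $i=1,2$. The body origin $\mathbf o$ and heading $\psi$ satisfy $\dot{\mathbf o}=u_r\mathbf t(\psi)+v_r\mathbf n(\psi)+\mathbf V_c$ and $\dot\psi=r$. The tow force $\mathbf F$ acts at the tow point $\mathbf p=\mathbf o+h\mathbf t(\psi)$:

$$
\begin{aligned}
m_{11}\dot u_r&=(m_{22}v_r+m_{23}r)r-(d_{11}+d_{11}^q|u_r|)u_r+b_{11}f_1+\mathbf F\cdot\mathbf t(\psi),\\
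m_{22}\dot v_r+m_{23}\dot r&=-m_{11}u_rr-d_{22}v_r-d_{23}r+b_{22}f_2+\mathbf F\cdot\mathbf n(\psi),\\
m_{23}\dot v_r+m_{33}\dot r&=(m_{11}-m_{22})u_rv_r-m_{23}u_rr-d_{32}v_r-d_{33}r+b_{32}f_2+h\,\mathbf F\cdot\mathbf n(\psi).
\end{aligned}\tag{1}
$$

The inputs $f_1,f_2$ are unconstrained. The mass matrix is positive definite, $d_{11},d_{22}>0$, $d_{11}^q\ge0$ and $b_{11}b_{32}\ne0$. As in [1], the origin is the pivot point, meaning that $m_{33}b_{22}=m_{23}b_{32}$. In component form,

$$
\dot u_r=F_u+\tau_u,\qquad \dot v_r=X(u_r)r+Y(u_r)v_r+b_0\,\mathbf F\cdot\mathbf n(\psi)\triangleq F_v,\qquad \dot r=F_r+\tau_r. \tag{2}
$$

Here $\tau_u,\tau_r$ are nonzero multiples of $f_1,f_2$, the terms $F_u,F_r$ collect the remaining forces, and $b_0$ is a constant. The functions $X=X_0+X_1u_r$ and $Y=Y_0+Y_1u_r$ are affine.

**Assumption 2.** The tow point satisfies $h>0$ and $X_0-hY_0>0$. The parameters of (1) are known. Each vessel measures its position, heading, absolute velocities and tow force.

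Under the usual condition $Y_0<0$, the inequalities hold when the tow point is far enough ahead of the pivot point.

### B. The Sweep Model

The sweep is a curve $\boldsymbol\eta(s,t)$, $0\le s\le L$. Its ends $s_1=0$ and $s_2=L$ are attached to $\mathbf p_1$ and $\mathbf p_2$. Write

$$\boldsymbol\eta_s=\mathbf t(\phi),\qquad \kappa=\phi_s,\qquad \boldsymbol\eta_t-\mathbf V_c=v_\tau\mathbf t+v_n\mathbf n,\qquad \mathbf w_i=\dot{\mathbf p}_i-\mathbf V_c.$$

Without an argument, $\mathbf t$ and $\mathbf n$ are evaluated at $\phi$.

**Assumption 3.** The sweep is inextensible and perfectly flexible. Its only distributed load is the cross-flow drag $-\rho|v_n|v_n\mathbf n$, with $\rho>0$.

Inertia and skin friction are thus neglected, as is common for long thin gear in water. The force balance $\partial_s(T\mathbf t)=\rho|v_n|v_n\mathbf n$ shows that the tension $T$ does not depend on $s$, and that $T\kappa=\rho|v_n|v_n$. We consider taut convex sweeps, for which $T>0$ and $\kappa>0$. With $c(t)=\sqrt{T/\rho}$, the identity $\boldsymbol\eta_{st}=\boldsymbol\eta_{ts}$ gives

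$$\phi_t=\partial_sv_n+\kappa v_\tau,\qquad \partial_sv_\tau=\kappa v_n,\qquad v_n=c\sqrt\kappa, \tag{3}$$

$$v_\tau\mathbf t+v_n\mathbf n=\mathbf w_i\quad\text{at }s=s_i. \tag{4}$$

The tangential components of (4) determine $c$ and $v_\tau$:

$$c=\frac{\mathbf w_2\cdot\mathbf t|_{L}-\mathbf w_1\cdot\mathbf t|_{0}}{I},\qquad I=\int_0^L\kappa^{3/2}ds,\qquad v_\tau=\mathbf w_1\cdot\mathbf t|_0+c\int_0^s\kappa^{3/2}ds'. \tag{5}$$

The normal components are the boundary conditions for $\phi$. The input of the sweep is $\mathbf g=(\mathbf w_1,\mathbf w_2,\mathbf p_2-\mathbf p_1)$. It acts back on the vessels through $\mathbf F_1=T\mathbf t|_0$ and $\mathbf F_2=-T\mathbf t|_L$.

### C. Solutions

Fix $\gamma\in(0,1)$. Let $H^l$ be the parabolic Hölder space $C^{l,l/2}$ of [16], with norm $|\cdot|_l$. For functions of $s$ alone it is $C^l$, and for functions of $t$ alone it is $C^{l/2}$. Set

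$$\|f\|_{l,\lambda}=\sup_{t\ge0}e^{\lambda t}|f|_{l;[t,t+1]}.$$

A shape in $H^{2+\gamma}$ is *compatible* with the input if it joins the tow points, has $\kappa>0$ and $c>0$, and satisfies (4). Condition (4) only prescribes the curvature at the two ends.

A *tow* is a solution of (3) that is compatible at all times, with $\phi\in H^{2+\gamma}$ and $\mathbf g\in H^{1+\gamma}$ on compact time intervals. Compatible initial data generate a unique tow for a short time (Appendix A). A tow on $[0,\infty)$ is *regular with bound $K$* if

$$\|\phi_s\|_{1+\gamma,0}+\|\phi_t\|_{\gamma,0}+\|\mathbf g\|_{1+\gamma,0}\le K,\qquad \kappa\ge1/K,\qquad c\ge1/K.$$

## III. CONTROL OBJECTIVES

The path $\mathbf p_p(\theta)$, $\theta\in\mathbb R$, is parametrized by arclength, and the desired speed is a constant $U_d$. The objectives are:

1. $|\boldsymbol\eta(L/2,t)-\mathbf p_p(U_dt)|\to0$ exponentially.
2. The tension, the curvature of the sweep and the distance $|\mathbf p_2-\mathbf p_1|$ stay bounded away from zero.
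3. The tension, the vessel velocities and the control inputs stay bounded.

**Assumption 4.** The speed satisfies $U_d>V_{\max}$. The path curvature and all its derivatives are bounded, and the path is straight for all sufficiently negative $\theta$.

The last requirement concerns only the part of the path before the start. Seen from the water, the desired point moves as

$$\mathbf p_p(U_dt)-\mathbf V_ct=\mathbf q(S(t)),\qquad S(0)=0,\qquad \dot S\ge U_d-V_{\max},$$

where the *water path* $\mathbf q(\sigma)$ is parametrized by arclength. Its curvature $k(\sigma)$ vanishes on some half-line $\sigma\le\sigma_0$. If $\sigma_0>0$, the mission begins with a straight *run-in* of that length. We require a constant $k_0>0$ with

$$|k(\sigma)|\le k_0<2/L. \tag{6}$$

If $\kappa_{\max}$ bounds the path curvature, then $|k|\le\kappa_{\max}U_d^2/\dot S^2$. Hence (6) holds whenever $\kappa_{\max}<\frac2L(1-V_{\max}/U_d)^2$.

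## IV. CONTROL SYSTEM

The control system identifies the current, computes a reference motion of the sweep, and makes the tow points track its ends.

### A. Current Identification

Let $\bar m$ and $\underline m$ be the larger and the smaller of $m_{11},m_{22}$, and let $\lambda_c=\min\{d_{11}/m_{11},d_{22}/m_{22}\}$.

**Lemma 1 (Current from absolute measurements).** Any record of one vessel's measurements and inputs, of duration $t_c>\lambda_c^{-1}\ln(\bar m/\underline m)$, determines $\mathbf V_c$ as the fixed point of a contraction of $\mathbb R^2$.

*Proof.* By (1), the impulse $\boldsymbol\Pi=m_{11}u_r\mathbf t(\psi)+(m_{22}v_r+m_{23}r)\mathbf n(\psi)$ satisfies

$$\dot{\boldsymbol\Pi}=\big(b_{11}f_1-(d_{11}+d_{11}^q|u_r|)u_r\big)\mathbf t(\psi)+\big(b_{22}f_2-d_{22}v_r-d_{23}r\big)\mathbf n(\psi)+\mathbf F.$$

With the recorded $\psi,r,f_1,f_2,\mathbf F$, this is an equation for $\boldsymbol\Pi$ alone. The drag is monotone, so the distance between two solutions shrinks at least as $e^{-\lambda_ct}$. At each time, the measured velocity gives an affine bijection from trial currents to impulses, with singular values $m_{11},m_{22}$.

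Convert a trial current to an impulse at the start of the record, integrate, and convert back at the end. This map fixes $\mathbf V_c$ and has Lipschitz constant at most $(\bar m/\underline m)e^{-\lambda_ct_c}<1$. ∎

We assume that such a record is taken before $t=0$, for instance during deployment. Then $\mathbf V_c$, $u_r$ and $v_r$ are available to the controller.

### B. Guidance Law

Let $\ell=L/2$. Choose $b>0$ such that, with $D=b(\cosh(\ell/b)-1)$,

$$\mu\triangleq k_0\max\{\ell,\ D\sinh(\ell/b)\}<1,\qquad\text{and set}\quad a=b(1+\mu)^2. \tag{7}$$

Under (6), every $b\ge\ell$ is allowed. Smaller $b$ gives a deeper sweep, and any given $b$ is allowed if $k_0$ is small enough.

Let $\mathbf e_2=\mathbf q'(\sigma)$, and let $(\mathbf e_1,\mathbf e_2)$ be a positive orthonormal frame. The *virtual sweep* $\Gamma_\sigma$ is the curve $\mathbf q(\sigma)+x\mathbf e_1+y(x,\sigma)\mathbf e_2$, $|x|\le\ell$, where

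$$y_\sigma=\frac{\sqrt{a\,y_{xx}}}{(1+y_x^2)^{1/4}}-1-k(\sigma)(x+yy_x),\qquad y(\pm\ell,\sigma)=0. \tag{8}$$

For $\sigma\le\sigma_0$ it is the stationary catenary $y^a(x)=a\cosh(x/a)-a\cosh(\ell/a)$. Since $\mathbf e_1'=k\mathbf e_2$ and $\mathbf e_2'=-k\mathbf e_1$, equation (8) says that $\Gamma_\sigma$ has normal velocity

$$V=\frac{1+y_\sigma+k(x+yy_x)}{\sqrt{1+y_x^2}}=\sqrt{a\kappa}. \tag{9}$$

The virtual sweep therefore has constant tension and variable length.

Let $\mathbf q(\Theta(\sigma))$ be the first point where the water path, followed backward from $\mathbf q(\sigma)$, meets $\Gamma_\sigma$. Define the clock $\sigma(t)$ by $\Theta(\sigma(t))=S(t)$. The reference sweep is

$$\boldsymbol\eta^*(s,t)=\mathbf V_ct+\big(\text{the point of }\Gamma_{\sigma(t)}\text{ at signed arclength }s-\ell\text{ from }\mathbf q(S(t))\big). \tag{10}$$

Lemma 5 shows that this is well defined. The construction uses two freedoms: the sweep can slide along itself, and its speed can be changed through the tension.

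### C. Tow Point Controllers

Let $\mathbf p_i^*=\boldsymbol\eta^*(s_i,\cdot)$ and $\tilde{\mathbf p}_i=\mathbf p_i-\mathbf p_i^*$. For gains $k_p,k_d>0$, put $\mathbf a_c=\ddot{\mathbf p}^*-k_d\dot{\tilde{\mathbf p}}-k_p\tilde{\mathbf p}$ and

$$\tau_u=\mathbf a_c\cdot\mathbf t(\psi)+(v_r+hr)r-F_u,\qquad \tau_r=\frac{\mathbf a_c\cdot\mathbf n(\psi)-F_v-u_rr}{h}-F_r. \tag{11}$$

Differentiating $\dot{\mathbf p}=u_r\mathbf t(\psi)+(v_r+hr)\mathbf n(\psi)+\mathbf V_c$ gives

$$\ddot{\tilde{\mathbf p}}_i+k_d\dot{\tilde{\mathbf p}}_i+k_p\tilde{\mathbf p}_i=0. \tag{12}$$

By (5), the tow forces do not depend on accelerations, so (11) contains no algebraic loop.

## V. CLOSED-LOOP ANALYSIS

### A. Stability of the Sweep

For a tow, define

$$P=\sqrt\kappa,\qquad A=\frac{c}{2P},\qquad B=v_\tau+\frac{2AP_s}{P},\qquad m=\frac{P^3}{I},\qquad \mathcal Af=A(f_{ss}+\kappa^2f)+v_\tau f_s.$$

Note that $m(\cdot,t)$ is a probability density. Differentiating (3) in the interior gives $\kappa_t=\partial_s^2v_n+\kappa^2v_n+v_\tau\kappa_s$, that is, $P_t=\mathcal AP$. Consequently, if $f_t=\mathcal Af$, then $z=f/P$ solves

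$$z_t=Az_{ss}+Bz_s. \tag{13}$$

**Lemma 2 (Averaging boundary condition).** Let $z$ be continuous on $[0,L]\times[0,\infty)$ and solve an equation of the form (13) classically in the interior. Let the coefficients be continuous, with $1/\Lambda\le A\le\Lambda$ and $|B|\le\Lambda$. Suppose that, for probability densities $m(\cdot,t)\ge1/\Lambda$,

$$\Big|z(s_i,t)-\int_0^Lz\,m\,ds\Big|\le g_0e^{-t},\qquad i=1,2.$$

Then $\operatorname{osc}z(\cdot,t)\le Ce^{-\lambda_1t}(\operatorname{osc}z(\cdot,0)+g_0)$, where $C,\lambda_1>0$ depend only on $\Lambda$ and $L$. If $g_0=0$, then $z$ stays between its initial extremes. The last statement also holds on finite time intervals.

*Proof.* See Appendix B.

To handle the constraint that the sweep joins the tow points, let $\mathbf E=\int_0^L\mathbf t\,ds-(\mathbf p_2-\mathbf p_1)$ and replace $\mathbf w_2$ by $\mathbf w_2-\mathbf E$ in (4) and (5). Solutions then satisfy $\dot{\mathbf E}=-\mathbf E$, so nothing changes when $\mathbf E(0)=0$. The modified system is $\mathcal F(\phi,\mathbf g)=0$, where

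$$\mathcal F=\Big(\phi_t-\partial_sv_n-\kappa v_\tau,\ \ (v_n-\mathbf w_1\cdot\mathbf n)|_0,\ \ (v_n-(\mathbf w_2-\mathbf E)\cdot\mathbf n)|_L\Big).$$

It takes values in $H^\gamma\times H^{1+\gamma}\times H^{1+\gamma}$, whose weighted norm we denote by $\|\cdot\|_\lambda$.

**Lemma 3 (Linearized sweep).** Let $\mathcal L=D_\phi\mathcal F$ along a regular tow with bound $K$. There are $\lambda_0,C>0$, depending only on $K,L,\gamma$, with the following property. If the data of the problem $\mathcal L\xi=\mathbf R$, $\xi(\cdot,0)=\xi_0$ satisfy its two boundary equations at $t=0$, then it has a unique solution, and

$$\|\xi\|_{2+\gamma,\lambda}\le C\big(|\xi_0|_{2+\gamma}+\|\mathbf R\|_\lambda\big),\qquad 0\le\lambda\le\lambda_0.$$

*Proof.* See Appendix B.

**Theorem 1.** Let $(\phi^*,\mathbf g^*)$ be any regular tow with bound $K$. There are $\lambda_0,\epsilon_0,C>0$, depending only on $K,L,\gamma$, such that the following holds for $0\le\lambda\le\lambda_0$. If $\phi_0$ is compatible with an input $\mathbf g$ and

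$$\epsilon\triangleq|\phi_0-\phi^*(\cdot,0)|_{2+\gamma}+\|\mathbf g-\mathbf g^*\|_{1+\gamma,\lambda}\le\epsilon_0,$$

then the tow from $\phi_0$ exists for all time, is regular, and satisfies $\|\phi-\phi^*\|_{2+\gamma,\lambda}\le C\epsilon$.

*Proof.* The difference $\xi=\phi-\phi^*$ must solve $\mathcal L\xi=\mathcal R(\xi)$, where $\mathcal R(\xi)=\mathcal L\xi-\mathcal F(\phi^*+\xi,\mathbf g)$. The map $\mathcal F$ is built from derivatives, traces, integrals, products and smooth functions. On each unit time interval it thus has uniformly bounded first and second derivatives in a uniform neighborhood of $(\phi^*,\mathbf g^*)$. In the norms of that interval,

$$|\mathcal R(0)|\le C|\mathbf g-\mathbf g^*|,\qquad |\mathcal R(\xi)-\mathcal R(\xi')|\le C\big(|\xi|+|\xi'|+|\mathbf g-\mathbf g^*|\big)|\xi-\xi'|.$$

Consider the functions with initial value $\xi_0=\phi_0-\phi^*(\cdot,0)$ and $\|\xi\|_{2+\gamma,\lambda}\le C'\epsilon$. Map such a $\xi$ to the solution of $\mathcal L\hat\xi=\mathcal R(\xi)$ with initial value $\xi_0$. The boundary equations hold at $t=0$ because $\phi_0$ is compatible. By Lemma 3, this map is a contraction of the set into itself if $C'$ is large and then $\epsilon_0$ is small. Its fixed point is the required tow. ∎

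**Remark 1.** The case $\lambda=0$ covers small persistent tracking errors. It also extends to small skin friction, modeled by $\partial_s(c^2)=\varepsilon|v_\tau|v_\tau$. The map $v\mapsto\int_0^s|v|v$ is Lipschitz on bounded sets of $H^{1+\gamma}$. Hence $c$, $v_\tau$ and $\mathcal F$ change by maps whose size and Lipschitz constant are $O(\varepsilon)$. For data compatible with that model, the same contraction gives the error bound $C(\epsilon+\varepsilon)$.

### B. Straight Towing

Let $\mathbf w_1=\mathbf w_2=\mathbf w\ne0$ be constant. A *U-shape* is a shape with $\kappa>0$ and $\mathbf w\cdot\mathbf n>0$ on $[0,L]$. Choose axes with $\mathbf w=[0,W]^T$ and $W>0$, so that a U-shape has $|\phi|<\pi/2$.

**Lemma 4 (Continuation).** Consider a straight tow on its maximal interval. If $\kappa$, $c$ and $\cos\phi$ stay in a compact subset of $(0,\infty)$, then the tow is global and regular, and $\{\phi(\cdot,t):t\ge1\}$ is precompact in $H^{2+\gamma}$.

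*Proof.* See Appendix B.

**Theorem 2.** Under straight towing, the tow from any compatible U-shape is regular. It converges exponentially in $H^{2+\gamma}$ to the U-shaped catenary of length $L$ through the tow points whose axis is parallel to $\mathbf w$.

*Proof.* By (3), $f=\cos\phi$ satisfies $f_t=\mathcal Af$. Hence $z=\cos\phi/P$ solves (13). By (4) and (5),

$$z(s_i,t)=\frac cW=\frac1I\int_0^L\kappa\cos\phi\,ds=\int_0^Lz\,m\,ds.$$

Lemma 2, applied on compact time intervals, keeps $z$ between its positive initial extremes. Thus $|\phi|<\pi/2$, and $(\tan\phi)_s=z^{-2}$ is bounded. The constant slope of the chord is a weighted average of $\tan\phi$, so $\tan\phi$ is bounded. Therefore $\cos\phi$, $\kappa=\cos^2\phi/z^2$ and $c=Wz(0,t)$ satisfy the hypothesis of Lemma 4.

The tow is thus regular, and Lemma 2 gives $\operatorname{osc}z\to0$. Every limit shape has constant $(\tan\phi)_s$, so it is a catenary $a'(u,\cosh u)$, $|u-u_0|\le u_1$, up to translation. The chord $(\Delta_x,\Delta_y)$ determines it uniquely through

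$$2a'u_1=\Delta_x,\qquad \frac{\sinh u_1}{u_1}=\frac{\sqrt{L^2-\Delta_y^2}}{\Delta_x},\qquad \tanh u_0=\frac{\Delta_y}{L}. \tag{14}$$

By precompactness, $\phi$ converges to this shape. It is itself a steady regular tow with $c=W\sqrt{a'}$, so Theorem 1 gives the exponential rate. ∎

**Corollary 1.** In Theorem 2, let the tow points move abreast with their barycenter on a straight path. If the current has a cross-path component, the cross-track error of the midpoint converges to a nonzero constant.

*Proof.* A catenary arc of length $\ell$ and parameter span $\Delta u$ has squared chord $\ell^2-a'^2(4\sinh^2(\Delta u/2)-\Delta u^2)$. This is strictly decreasing in $\Delta u$. The midpoint is therefore equidistant from the tow points only if its parameter $u_m$ equals $u_0$. But $\sinh u_m=\sinh u_0\cosh u_1$, so this requires $u_0=0$. The chord is then perpendicular to $\mathbf w$, which means that there is no cross current. ∎

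### C. Path Following

**Lemma 5 (Reference sweep).** Under Assumption 4, (6) and (7), equation (8) has a global solution. Moreover, (10) is a regular tow, with a bound that does not depend on $\sigma_0$, and all derivatives of $\boldsymbol\eta^*$ are bounded. It satisfies

$$\boldsymbol\eta^*(L/2,t)=\mathbf p_p(U_dt),\qquad |\mathbf p_2^*-\mathbf p_1^*|\ge\frac{L}{\cosh(\ell/b)},\qquad \int_0^L\kappa^*ds\le2\arctan\sinh(\ell/b).$$

*Proof.* See Appendix B.

**Lemma 6 (Bounded sway).** Under Assumption 2, if $\mathbf w$, $\dot{\mathbf w}$ and $\mathbf F$ are bounded, then so are $u_r$, $v_r$ and $r$.

*Proof.* Both $u_r=\mathbf w\cdot\mathbf t(\psi)$ and $w_n=\mathbf w\cdot\mathbf n(\psi)=v_r+hr$ are bounded, and $\dot w_n=\dot{\mathbf w}\cdot\mathbf n(\psi)-u_rr$. Let $\zeta=v_r+(X_1-hY_1)w_n$. In its derivative the terms in $u_rr$ cancel:

$$\dot\zeta=(X_0-hY_0)r+Y(u_r)w_n+\big(b_0\mathbf F+(X_1-hY_1)\dot{\mathbf w}\big)\cdot\mathbf n(\psi).$$

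Since $hr=(1+X_1-hY_1)w_n-\zeta$, this is a stable linear equation for $\zeta$ with bounded forcing. ∎

**Theorem 3.** Consider two vessels (1) coupled by the sweep (3)–(4), under Assumptions 1–4 and conditions (6)–(7). Let the current be identified by Lemma 1, and let the guidance law (10) and the controllers (11) be used. Let $\bar\phi_0$ be either

- (i) the initial reference shape $\phi^*(\cdot,0)$, or
- (ii) any U-shape compatible with the reference tow point motion at $t=0$, provided that the run-in length $\sigma_0$ exceeds a threshold. The threshold depends only on $\bar\phi_0$, the run-in motion and the bound in Lemma 5.

Then there is $\epsilon>0$ such that, from every compatible initial state with

$$|\phi_0-\bar\phi_0|_{2+\gamma}+\sum_{i=1}^2\big(|\tilde{\mathbf p}_i(0)|+|\dot{\tilde{\mathbf p}}_i(0)|\big)\le\epsilon,$$

the solution exists for all time and objectives 1–3 hold. In fact, $\max_s|\boldsymbol\eta-\boldsymbol\eta^*|\to0$ exponentially. No further condition is placed on the initial headings and yaw rates.

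*Proof.* By (12), the closed loop is a cascade. The tow points drive the sweep, and both drive the remaining vessel states.

We first find a regular tow $\bar\phi$ that starts at $\bar\phi_0$, has input $\mathbf g^*$, and converges exponentially to $\phi^*$. In case (i), take $\bar\phi=\phi^*$.

In case (ii), the reference is a steady catenary while $\sigma(t)\le\sigma_0$. Let $\epsilon_0$ be the radius of Theorem 1 for the bound in Lemma 5. By Theorem 2, the straight tow from $\bar\phi_0$ is within $\epsilon_0$ of this catenary at some time $t_1$. Require the run-in to last until $t_1+1$. Theorem 1, applied from $t_1$, then continues this tow as required.

By (12), the errors $\tilde{\mathbf p}_i$ and their first two derivatives decay exponentially. Thus $\|\mathbf g-\mathbf g^*\|_{1+\gamma,\lambda}\le C\epsilon$ for small $\lambda>0$. Theorem 1, now applied around $\bar\phi$, shows that $\phi$ is regular and converges exponentially to $\bar\phi$, hence to $\phi^*$.

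Since $\boldsymbol\eta=\mathbf p_1+\int_0^s\mathbf t\,ds'$, the whole sweep converges exponentially to $\boldsymbol\eta^*$. Lemma 5 then gives objectives 1 and 2 for small $\epsilon$. The tension $\rho c^2$ is bounded by (5). Lemma 6 shows that the remaining vessel states exist for all time with bounded velocities, and (11) gives bounded inputs. ∎

### D. Necessity of the Curvature Limit

**Theorem 4.** Suppose that a tow on $[0,\infty)$ satisfies $\boldsymbol\eta(L/2,t)=\mathbf p_p(U_dt)$ and has total turning $\int_0^L\kappa\,ds\le\Phi$. Then, for all $\sigma\ge0$,

$$\Big|\int_0^\sigma k\,d\sigma'\Big|\le\frac2L\sqrt{1+\Phi^2}\;\sigma+\pi+\Phi.$$

*Proof.* By (3), $v_n>0$ and $v_\tau$ increases with $s$. At $s=\ell$ we have $v_n^2+v_\tau^2=\dot S^2$. Hence

$$\frac d{dt}\int_0^\ell\phi\,ds=v_n|_\ell-v_n|_0+\int_0^\ell\kappa v_\tau\,ds\le\big(v_n+\Phi|v_\tau|\big)\big|_\ell\le\sqrt{1+\Phi^2}\,\dot S.$$

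In the same way, $\frac d{dt}\int_\ell^L\phi\,ds\ge-\sqrt{1+\Phi^2}\,\dot S$. The mean of $\phi$ over each half differs from $\phi|_\ell$ by an amount of fixed sign and size at most $\Phi$. Since $v_n>0$, the tangent angle of the water path exceeds $\phi|_\ell$ by an amount in $(0,\pi)$. Integrating the two inequalities proves the claim. ∎

In still water, a circle of radius greater than $L/2$ can therefore be followed with arbitrarily small $\Phi$, by Lemma 5 with large $b$. A circle of radius less than $L/2$ cannot. For any fixed $\Phi$, a limit of order $1/L$ on sustained curvature is unavoidable.

## VI. EXAMPLE

The following values come from the formulas above, not from simulation. As in the simulations of [1], take a speed of 3 m/s, a current of 1 m/s and a vessel spacing of 40 m. Let $L=100$ m.

On a straight path with the current abeam, (14) shows that barycenter path following leaves the midpoint about 8.3 m off the path. The guidance law (10) can keep the same spacing. It turns the baseline by $18.4^\circ$ and removes the offset.

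The sinusoidal path of [1] has $\kappa_{\max}=0.0075\ \mathrm m^{-1}$, so (6) holds for every $L\le118$ m. For $L=100$ m one may take $b=50$ m, which gives $a\approx170$ m. The sweep is then shallow, with a spacing of about 99 m on a straight run-in.

## VII. CONCLUSION

For a sweep with cross-flow drag, the fixed length acts as an averaging boundary condition. This makes every regular towing motion locally exponentially stable. Together with a virtual sweep, it lets two underactuated USVs place the midpoint on a curved path without measuring the shape, under a curvature limit that is sharp for shallow sweeps. The analysis does not cover slack or nonconvex sweeps, sweep inertia, stern tow points, actuator limits or large initial tow point errors.

## APPENDIX A

### 1. Parabolic Estimates

We use two standard facts about $\xi_t-A\xi_{ss}-B\xi_s=f$ on rectangles of bounded size, with $A$ bounded away from zero.

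**(S)** [16, Ch. IV, Theorems 5.2 and 5.3]. Let $0<\beta<1$ and $A,B,f\in H^\beta$. Take initial data in $H^{2+\beta}$, and either Neumann data in $H^{1+\beta}$ or zero Dirichlet data, compatible at the corners. Then there is a unique solution in $H^{2+\beta}$, bounded by a constant times the norms of the data. We also use the interior version. Applied to difference quotients, it shows that the curvature of a tow is $C^{2,1}$ in the interior.

**(H)** Krylov–Safonov theory [17, Ch. VII]. Here the constants depend on the coefficients only through bounds on $A$, $1/A$ and $B$. If $f=0$, a nonnegative solution at an interior point is at most a constant times its infimum over any later compact interior set. If $f$ is bounded, bounded solutions satisfy scale-invariant interior Hölder estimates. They are Hölder continuous up to the lateral boundary if their boundary values are.

### 2. Local Solvability

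Let $\delta$ denote the first variation in the direction $\xi$. The linearization has the form

$$\mathcal L\xi=\big(\xi_t-A\xi_{ss}-\mathcal K_0\xi,\ \ A\xi_s|_0-\mathcal K_1\xi,\ \ A\xi_s|_L-\mathcal K_2\xi\big).$$

The linear operators $\mathcal K_j$ act at each time separately, and

$$|\mathcal K_0\xi|_\gamma+|\mathcal K_1\xi|_{1+\gamma}+|\mathcal K_2\xi|_{1+\gamma}\le C|\xi|_{1+\gamma}.$$

The only term that needs comment is $\delta I=\frac32\int P\xi_s\,ds$, which enters through $\delta c$. Its increment between times $t'$ and $t$ is $\frac32$ times

$$\int_0^L\big(P(t)-P(t')\big)\xi_s(t)\,ds+\int_0^LP(t')\,\partial_s\big(\xi(t)-\xi(t')\big)ds.$$

After integrating the second term by parts, both are at most $C|t-t'|^{(1+\gamma)/2}|\xi|_{1+\gamma}$.

On $[0,\tau]$, functions that vanish initially satisfy $|\xi|_{1+\gamma}\le C\tau^{(1-\gamma)/2}|\xi|_{2+\gamma}$. Hence (S) and iteration solve the linear problem uniquely on short intervals. Repeating this gives, on intervals of length at most 2,

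$$|\xi|_{2+\gamma}\le C\big(|\xi_0|_{2+\gamma}+|\mathcal L\xi|\big). \tag{15}$$

For the nonlinear problem we use the standard freezing argument [18]. Let $\mathcal L_0=D_\phi\mathcal F(\phi_0,\mathbf g(0))$. Iterate $\mathcal L_0\hat\xi=\mathcal L_0\xi-\mathcal F(\phi_0+\xi,\mathbf g)$ on a ball of radius $R$ in $H^{2+\gamma}$, with zero initial value.

The right side contains no time derivative. Its derivative in $\xi$ is a sum of products, each with two factors that vanish at $t=0$. By the product rule for Hölder norms, its Lipschitz constant is at most $C(R)\tau^{\gamma/2}$. Choosing $R$ large and then $\tau$ small gives existence and uniqueness. The time $\tau$ depends only on the norms of the data and on lower bounds for $\kappa$ and $c$. With the Dirichlet version of (S), the same argument applies to (8) while $y_{xx}>0$, for any Hölder exponent.

## APPENDIX B

### 1. Proof of Lemma 2

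Let $\omega=C_1t+C_2(s-L/2)^2$, with $C_2=6\Lambda/L^3$ and $C_1>\Lambda C_2(2+L)$. This is a strict supersolution, and

$$\omega(s_i,t)-\int_0^L\omega\,m\,ds=C_2\int_0^Ls(L-s)\,m\,ds\ge1.$$

For $g'>g_0$, the functions $\pm z-g'\omega$ are strict subsolutions whose boundary values are smaller than their averages. Their maxima over a rectangle $[0,L]\times[0,t]$ are therefore attained at time zero. Letting $g'\downarrow g_0$ gives

$$\min z(\cdot,0)-g_0\omega\le z\le\max z(\cdot,0)+g_0\omega. \tag{16}$$

This proves the statement for $g_0=0$.

Let $\beta=\Lambda^2+1$ and $t_*=2+2e^{\beta L}$. Let $\Omega$ be the oscillation of $z$ over $[0,L]\times[0,t_*]$. By (16), $\Omega\le\operatorname{osc}z(\cdot,0)+Cg_0$. With extremes taken over this rectangle, one of the nonnegative solutions $Z=z-\min z$ and $Z=\max z-z$ has $Z(L/2,1)\ge\Omega/2$.

By (H), $Z\ge\epsilon_1\Omega$ on $[L/4,3L/4]\times[2,t_*]$. The boundary condition then gives $Z(s_i,t)\ge Z_0\triangleq\epsilon_2\Omega-g_0$ on $[2,t_*]$, where $\epsilon_2=\epsilon_1L/(2\Lambda)$. If $Z_0>0$, the function

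$$\frac{Z_0}{2e^{\beta L}}\big(t-2+e^{\beta s}-e^{\beta L}\big)$$

is a subsolution, because $\beta(A\beta+B)\ge1$. It lies below $Z$ at $t=2$ and on the lateral boundary. Hence $Z(\cdot,t_*)\ge Z_0/2$, which is also true if $Z_0\le0$. It follows that

$$\operatorname{osc}z(\cdot,t_*)\le(1-\epsilon_2/2)\operatorname{osc}z(\cdot,0)+Cg_0.$$

Iterate this with $g_0e^{-jt_*}$ at step $j$, and use (16) between steps. ∎

### 2. Proof of Lemma 3

Existence and uniqueness were shown in Appendix A. We first let $\mathbf R=0$.

*Displacement.* Put $\mathbf d=\int_0^s\xi\,\mathbf n\,ds'=d_\tau\mathbf t+d_n\mathbf n$. Then

$$\partial_sd_\tau=\kappa d_n,\qquad \xi=\partial_sd_n+\kappa d_\tau,\qquad \mathbf d|_0=0,\qquad \mathbf d|_L=\delta\mathbf E.$$

Equation (3) says that $\partial_t\mathbf t=\partial_s(v_\tau\mathbf t+v_n\mathbf n)$. Linearizing it and integrating from $s=0$ gives $\mathbf d_t=\delta(v_\tau\mathbf t+v_n\mathbf n)$. At $s=L$ this yields $\delta\mathbf E(t)=e^{-t}\delta\mathbf E(0)$. The normal component is

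$$\partial_td_n+d_\tau\phi_t=P\,\delta c+A\xi_s+v_\tau\xi.$$

Insert $\phi_t=A\kappa_s+\kappa v_\tau$, the expression for $\xi$, and $\xi_s=\partial_s^2d_n+\kappa_sd_\tau+\kappa^2d_n$. All terms in $d_\tau$ cancel, leaving

$$\partial_td_n=\mathcal Ad_n+P\,\delta c.$$

*Time lag.* Since $P_t=\mathcal AP$, the function

$$z=\frac{d_n}{P}-\int_0^t\delta c\,dt'$$

solves (13), from which the unknown tension variation has disappeared. Moreover,

$$\int_0^L\frac{d_n}{P}\,m\,ds=\frac1I\int_0^L\kappa d_n\,ds=\frac{d_\tau|_L}{I}.$$

Thus $|z(s_i,t)-\int zm\,ds|\le C|\delta\mathbf E(t)|\le Ce^{-t}|\xi_0|_0$. By Lemma 2, $\operatorname{osc}(d_n/P)$ decays exponentially. As $d_n|_0=0$ and $d_\tau=\int_0^s\kappa d_n\,ds'$, we obtain

$$|\mathbf d(\cdot,t)|_0\le Ce^{-\lambda_1t}|\xi_0|_0. \tag{17}$$

*Higher norms.* Let $N(t)=|\xi(\cdot,t)|_{2+\gamma}$. By (15), $|\xi|_{2+\gamma;[t,t+1]}\le CN(t)$. On this interval, $\mathcal L$ maps the function $(t'-t)\xi(s,t')$ to $(\xi,0,0)$. Hence (15) also gives $N(t+1)\le C|\xi|_{\gamma;[t,t+1]}$.

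Since $\mathbf d_s=\xi\mathbf n$, interpolation gives $|\xi|_\gamma\le\epsilon|\xi|_{2+\gamma}+C_\epsilon|\mathbf d|_0$ for every $\epsilon>0$. Therefore

$$N(t+1)\le\tfrac12N(t)+C|\mathbf d|_{0;[t,t+1]}.$$

With (17), this yields $N(t)\le Ce^{-2\lambda_0t}N(0)$ for some $\lambda_0>0$. The constants are the same for every starting time.

*Forcing.* Split $\mathbf R$ by a smooth partition of unity in time, with piece $j\ge0$ supported in $(j-1,j+1)$. Give piece $0$ the initial value $\xi_0$, and start piece $j\ge1$ from zero at time $j-1$. Each solution is bounded by (15) until time $j+1$, and then decays at rate $2\lambda_0$. Summing the geometric series proves the estimate. ∎

### 3. Proof of Lemma 4

Constants may depend on the initial shape, but not on time. Local existence controls an initial interval, so only later times need estimates. By (5), $v_\tau$ is bounded.

*Time regularity of $\phi$.* Suppose that $\kappa$ is bounded in $H^\beta$, where $0\le\beta<1$ and $\beta=0$ refers to the supremum norm. Let $J$ be an interval of length $\varrho=|t-t'|^{1/2}$ containing $s$. Integrating (3) over $J$ shows that the mean of $\phi$ on $J$ changes by at most $C\varrho^{1+\beta}$ between $t'$ and $t$. Also, $\phi(\cdot,t)-\phi(\cdot,t')$ has derivative at most $C\varrho^\beta$ in absolute value. Hence

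$$|\phi(s,t)-\phi(s,t')|\le C|t-t'|^{(1+\beta)/2}. \tag{18}$$

*Hölder continuity of $\kappa$.* The bounded function $Q=P/\cos\phi$ solves

$$Q_t=AQ_{ss}+(v_\tau-2A\kappa\tan\phi)Q_s,\qquad Q(s_i,t)=W/c(t),$$

and the coefficients are bounded. By (H), for some $\beta_1\in(0,1)$,

$$|Q(s,t)-Q(s,t')|\le C|t-t'|^{\beta_1/2}\min\{s,L-s\}^{-\beta_1}.$$

The right side is integrable in $s$. Together with (18) for $\beta=0$, this shows that $I$ and $c$ are uniformly Hölder continuous. The boundary estimate in (H) now bounds $Q$, and hence $\kappa$, in $H^\beta$ for some $\beta\in(0,\gamma]$. Thus (18) holds with this $\beta$.

*Second derivatives.* Write $I(t)-I(t')=\int\bar P\,\partial_s(\phi(t)-\phi(t'))\,ds$, where $\bar P=\frac32\int_0^1(\alpha\kappa(t)+(1-\alpha)\kappa(t'))^{1/2}d\alpha$. Integration by parts gives

$$|I(t)-I(t')|\le C(1+|\phi_{ss}|_0)\,|\phi(\cdot,t)-\phi(\cdot,t')|_0. \tag{19}$$

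Apply (S), with a cutoff in time, to $\phi_t=A\phi_{ss}+v_\tau\phi_s$ with Neumann data $\phi_s=(W\cos\phi/c)^2$. Let $N$ be the largest $H^{2+\beta}$ norm of $\phi$ over intervals of length at most one, up to any given time of existence. By (18), (19) and interpolation,

$$N\le C(1+|\phi_{ss}|_0)\le C'+N/2.$$

Thus $N\le2C'$. By (19), the Neumann data are now Lipschitz in time. The coefficients are bounded in $H^{\gamma'}$ for every $\gamma'<1$. A second use of (S), with $\gamma'>\gamma$, bounds $\phi$ in $H^{2+\gamma'}$ away from $t=0$. This gives continuation, regularity and precompactness. ∎

### 4. Proof of Lemma 5

*Slope bound.* For the catenary $y^b$, the first term on the right of (8) equals $\sqrt{a/b}=1+\mu$. The terms $x$ and $y^by^b_x$ have opposite signs, so $|k(x+y^by^b_x)|\le\mu$. Hence $y^b$ is a stationary subsolution, and $y^b\le y^a$. As long as a strictly convex solution exists, comparison and convexity give

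$$-D\le y^b\le y\le0,\qquad |y_x|\le\sinh(\ell/b)\triangleq\tan\varphi_0. \tag{20}$$

*Curvature bounds.* Let $s$ be arclength on $\Gamma_\sigma$, let $\partial^\perp$ be the $\sigma$-derivative along normal trajectories, and let $\varphi=\arctan y_x$. With $A=a/(2V)$, equation (9) gives

$$\partial^\perp V=A(V_{ss}+\kappa^2V),\qquad \partial^\perp\varphi=A\varphi_{ss}-k. \tag{21}$$

Initially $V=\cos\varphi$, and at the ends $V=(1\pm k\ell)\cos\varphi$. The minimum principle gives $V\ge(1-k_0\ell)\cos\varphi_0>0$.

Choose $\omega>1$ with $\omega\varphi_0<\pi/2$. At an interior point where $V/\cos(\omega\varphi)$ attains its maximum over all times so far, (21) yields

$$0\le(1-\omega^2)A\kappa^2-\omega k\tan(\omega\varphi).$$

Since $A\kappa^2=V^3/(2a)$, this bounds $V$ at such a point. Hence $V$ is bounded everywhere.

It follows that $y_{xx}$ is bounded above and away from zero, and that $y_\sigma$ is bounded. Thus $y_x$ is $\frac12$-Hölder in $\sigma$, and so are the boundary values of $V$. Applying (H) to (21), in the coordinates $(x,\sigma)$, bounds $V$ in some $H^\beta$. Hence $y$ is bounded in $H^{2+\beta}$. The exponent depends only on the preceding bounds, so local existence with this exponent gives a global solution. Interior Schauder estimates bound all derivatives on $|x|\le\ell'$, for each $\ell'<\ell$.

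*The crossing point.* Convexity of $\sinh$ gives $D\le\frac\ell2\sinh(\ell/b)$. By (7), $k_0D^2<\ell/2$, and therefore $k_0D<1/\sqrt2$.

Follow the water path backward from $\mathbf q(\sigma)$, and let $\zeta$ be its $\mathbf e_2$-coordinate. Its angle $\alpha$ with $\mathbf e_2$ satisfies $|d\sin\alpha/d\zeta|\le k_0$. On $-D\le\zeta\le0$, and slightly beyond, the path is thus a graph $x=\chi(\zeta)$, with

$$\cos\alpha>\frac1{\sqrt2},\qquad |\chi''|\le2\sqrt2\,k_0,\qquad |\chi|\le\frac{1-\sqrt{1-k_0^2\zeta^2}}{k_0}<\frac\ell2. \tag{22}$$

The intercept $\chi_0=\chi-\zeta\chi'$ has derivative $-\zeta\chi''$. Hence $|\chi_0|\le\sqrt2k_0D^2<\ell/\sqrt2$.

Crossings are the zeros of $G(\zeta)=\zeta-y(\chi(\zeta),\sigma)$, and $G(-D)\le0<G(0)$. At a zero, put $M=xy_x-y$. The tangent of the convex graph lies below its two ends, so $M\ge\ell|y_x|$. Therefore $0<|\zeta|\le2M$, and

$$|\zeta|\,G'(\zeta)=M-\chi_0y_x\ge(1-1/\sqrt2)M.$$

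Thus $G'>1/7$ at every zero. The zero is unique and depends smoothly on $\sigma$.

At the crossing, $\mathbf q'\cdot\mathbf n=G'\cos\alpha\cos\varphi$ is bounded away from zero. Differentiating the relation $\mathbf q(\Theta(\sigma))\in\Gamma_\sigma$ gives $\Theta'=V/(\mathbf q'\cdot\mathbf n)$. Hence $\Theta$ is an increasing diffeomorphism of $\mathbb R$. The clock $\sigma(t)$ has bounded derivatives, and $\dot\sigma$ is bounded away from zero.

*Available length.* By (22), $\chi^2+\zeta^2\ge2|\chi|/k_0\ge2\ell|\chi|$. The crossing is therefore at distance at least $\ell$ from both virtual ends $(\pm\ell,0)$, so (10) is defined.

Each half of the reference has length $\ell$, curvature bounded away from zero, and total turning less than $\pi$. Its chord is thus at most $\ell-\epsilon_1$ for a fixed $\epsilon_1>0$. Its ends stay at least $\epsilon_1$ away from the virtual ends. By (20), the reference lies in a strip $|x|\le\ell'<\ell$, where all derivatives are bounded.

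Finally, $|\boldsymbol\eta_s^*|=1$, and the normal velocity of $\boldsymbol\eta^*$ through the water is $\dot\sigma\sqrt{a\kappa}$. So $\boldsymbol\eta^*$ is a regular tow with $c=\dot\sigma\sqrt a$. No constant above depends on $\sigma_0$. The midpoint identity holds by construction, and (20) gives the bounds on spacing and total turning. ∎
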